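\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pev}{P_{\mathit{ev}}}

\begin{document}

\title{On a One-Triad Proof of the Properties of the Eigenvector Procedure in the Pairwise Comparisons Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pairwise comparisons method turns a positive reciprocal matrix of judgments into a ranking. Ku\l{}akowski's theorem says that, for matrices of order at least three, the discrepancy of the eigenvector ranking is governed by Koczkodaj's inconsistency index. It vanishes with the index, tends to zero with the index, and strictly decreases when a positive index is lowered by an explicit amount and the ranking is recomputed.

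This article gives a simpler proof. Two rows of the error matrix have the same sum, so they must cross, and the crossing points to a triad that is worse than the error. No sum is estimated and only one triad is examined. The inequality obtained is strict, as the last assertion of the theorem requires. The proof also applies to every procedure that equalizes a strictly increasing function of the rows of the error matrix.
\end{abstract}

\section{Introduction}

Ranking by comparisons in pairs goes back to the electoral writings of Ramon Llull \cite{Colomer}. It became a measurement technique in psychology \cite{Thurstone} and a common decision tool through the work of Saaty \cite{Saaty77}, who took the principal eigenvector of the pairwise comparisons (\emph{PC}) matrix as the ranking. The judgments may disagree with one another, which is measured by Koczkodaj's inconsistency index \cite{Koczkodaj}. They may also disagree with the ranking, which is measured by the global ranking discrepancy \cite{KNotes}.

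Ku\l{}akowski \cite[Theorem 1]{K} connected the two: the eigenvector procedure is \emph{regular} and \emph{follows the inconsistency} with respect to Koczkodaj's index. His proof bounds all triads from both sides and inserts these bounds into a quotient of two sums. The same computation is used by Ku\l{}akowski, Mazurek and Strada \cite[proof of Theorem 17]{KMS}. For the geometric mean procedure, Ku\l{}akowski, Mazurek, Ram\'ik and Soltys \cite[Lemma 4]{KMRS} obtain the corresponding bound by writing each error as a mean of triad products. These are the closest arguments known to us. Each of them averages over triads and ends with a non-strict inequality.

The present article replaces the averaging by the choice of a single triad. The tool is the error matrix, whose constant row sums are classical \cite{Saaty77}. Saaty \cite{Saaty03} uses its extreme entry to select a judgment for revision, and Furtado and Johnson \cite{FJ} use its constant row sums to study efficiency of the eigenvector. Here a comparison of two of its rows gives one implication, from which all the required properties (Sec.~\ref{sec:prop}) are read off (Sec.~\ref{sec:ev}). The estimates of \cite{K} in terms of Koczkodaj's index then follow, and the proof extends to a class of other procedures (Sec.~\ref{sec:K}). The only outside result used is Perron's theorem, which is needed to define the ranking.

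\section{Preliminaries}

\subsection{Pairwise comparisons method}

Throughout the article $n\ge 3$, and $\mathbb{R}_+$ is the set of positive reals.

\begin{definition}
A \emph{PC matrix} is an $n\times n$ matrix $M=[m_{ij}]$ over $\mathbb{R}_+$ that is reciprocal, i.e.\ $m_{ji}=1/m_{ij}$ for all $i,j$. A \emph{triad} is a triple $(i,j,k)$ of distinct indices, and its \emph{product} is
\[
t_{ijk}=m_{ij}m_{jk}m_{ki}=\frac{m_{ij}}{m_{ik}m_{kj}}.
\]
The matrix is \emph{consistent} if every triad has product $1$.
\end{definition}

\begin{definition}
\emph{Koczkodaj's inconsistency index} of $M$ is the following maximum over all triads:
\begin{equation}\label{eq:K}
\K(M)=\max_{(i,j,k)}\ \min\left\{\,|1-t_{ijk}|,\ \left|1-\frac{1}{t_{ijk}}\right|\,\right\}.
\end{equation}
\end{definition}

One of $t_{ijk}$ and $1/t_{ijk}$ lies in $(0,1]$, so $0\le\K(M)<1$.

\begin{definition}
A \emph{priority deriving procedure} $P$ assigns to each PC matrix $M$ a \emph{ranking} $P(M)\in\mathbb{R}_+^n$. The \emph{eigenvalue based procedure} $\Pev$ assigns the ranking $\mu$ with
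\begin{equation}\label{eq:eig}
M\mu=\lambda_{\max}\,\mu
\end{equation}
and $\mu_1+\dots+\mu_n=1$, where $\lambda_{\max}$ is the spectral radius of $M$.
\end{definition}

This is well defined by Perron's theorem \cite{Perron}: the spectral radius of a matrix with positive entries is a simple eigenvalue and has a positive eigenvector.

\subsection{Ranking discrepancy}

\begin{definition}
The \emph{error matrix} $E=[e_{ij}]$ and the \emph{global ranking discrepancy} of a PC matrix $M$ and a ranking $\mu$ are given by
\[
e_{ij}=m_{ij}\frac{\mu_j}{\mu_i},\qquad \D(M,\mu)=\max_{i,j}\,e_{ij}-1 .
\]
\end{definition}

Clearly $e_{ii}=1$ and $e_{ji}=1/e_{ij}$. Hence $\D(M,\mu)$ is nonnegative and equals the maximum of all the numbers $e_{ij}-1$ and $1/e_{ij}-1$, which is the form used in \cite{K}. The weights cancel around a triad, so
\begin{equation}\label{eq:cancel}
t_{ijk}=e_{ij}\,\frac{e_{jk}}{e_{ik}}.
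\end{equation}
Once a procedure $P$ is fixed, we write $\D(M)$ for $\D(M,P(M))$.

\section{Properties of a Priority Deriving Procedure}\label{sec:prop}

The following two properties were introduced in \cite{K}. We state them for the index $\K$.

\begin{definition}
A procedure is \emph{regular} if
\begin{equation}\label{eq:reg}
\K(M)=0\ \Rightarrow\ \D(M)=0 .
\end{equation}
It \emph{follows the inconsistency} if
\begin{equation}\label{eq:lim}
\K(M)\to0\ \Rightarrow\ \D(M)\to0
\end{equation}
and, for each $M$ with $\K(M)>0$, there is a number $0<\kappa<\K(M)$ such that for all PC matrices $M'$
\begin{equation}\label{eq:step}
\K(M')\le \K(M)-\kappa\ \Rightarrow\ \D(M')<\D(M).
\end{equation}
\end{definition}

In \cite{K} the number $\kappa$ is also asked to be ``reasonably small'', and an explicit value is proposed. We prove the theorem with exactly that value.

In (\ref{eq:step}) each matrix is compared with its own ranking. The formula printed in \cite{K} has the ranking of $M$ on both sides. This is a misprint, since the proof there applies the eigenvector estimate to $M'$. Read literally, it would fail for every procedure: a consistent $M'$ always satisfies the premise, while its entry $m'_{12}$, and hence $\D(M',P(M))$, can be arbitrarily large.

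\section{Properties of the Eigenvalue Based Procedure}\label{sec:ev}

In this section the procedure is $\Pev$.

\begin{lemma}\label{lem}
For every PC matrix $M$ and every $d>0$,
\[
\K(M)\le\frac{d}{1+d}\ \Rightarrow\ \D(M)<d .
\]
\end{lemma}

\begin{proof}
Suppose that $\D(M)\ge d$, i.e.\ $e_{ij}\ge1+d$ for some $i,j$. Then row $i$ of $E$ is larger than row $j$ in columns $i$ and $j$:
\[
e_{ii}=1>e_{ji},\qquad e_{ij}>1=e_{jj}.
\]
By (\ref{eq:eig}) both rows have the sum $\lambda_{\max}$, so $e_{ik}<e_{jk}$ in some third column $k$. By (\ref{eq:cancel}) the triad $(i,j,k)$ has product $t>e_{ij}\ge1+d$. Therefore
\[
\K(M)\ge\min\left\{t-1,\frac{t-1}{t}\right\}=1-\frac1t>\frac{d}{1+d}.\qedhere
\]
\end{proof}

\begin{theorem}[Ku\l{}akowski]\label{thm}
For PC matrices of order $n\ge3$, the procedure $\Pev$ is regular and follows the inconsistency with respect to $\K$. When $\K(M)>0$, one may take
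\begin{equation}\label{eq:kappa}
\kappa=\K(M)+\frac{1}{\D(M)+1}-1 .
\end{equation}
\end{theorem}

\begin{proof}
Since $d>0$ is arbitrary, Lemma~\ref{lem} gives (\ref{eq:reg}) and (\ref{eq:lim}).

Let $\K(M)>0$ and put $d=\D(M)$, so that $\kappa=\K(M)-d/(1+d)$. If $d$ were $0$, then all $e_{ij}$ would equal $1$ by reciprocity, and $M$ would be consistent by (\ref{eq:cancel}). Thus $d>0$, that is, $\kappa<\K(M)$. As $\D(M)<d$ is false, the lemma applied to $M$ gives $\kappa>0$. The lemma applied to $M'$, with the same $d$, is exactly (\ref{eq:step}).
\end{proof}

This completes the proof of the main theorem. Like the proof in \cite{K}, it starts from two equations of the system (\ref{eq:eig}), but it dispenses with three steps.

\begin{enumerate}
\item The earlier proof converts (\ref{eq:K}), by cases, into a two-sided inequality for all triads. Here (\ref{eq:K}) is evaluated at one triad, whose product is already known to exceed $1$.

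\item The earlier proof writes $\mu_i/\mu_j$ as a quotient of sums and bounds it term by term in terms of $\K(M)$. Here it is enough to know that, of two rows with equal sums, one cannot dominate the other.

\item The earlier estimate is non-strict. It yields only $\kappa\ge0$, and only $\D(M')\le\D(M)$ when $\K(M')=\K(M)-\kappa$. To reach the theorem as stated, one must add an analysis of the equality case, for instance by isolating the $j$-th term of the sums. Here the crossing of the rows is strict from the start.
\end{enumerate}

\section{Further Properties of Koczkodaj's Inconsistency Index}\label{sec:K}

The two-sided estimate on which \cite{K} is built was not used above. It is now a consequence, together with the bounds for the principal eigenvalue, Saaty's index and the conditions of order preservation \cite{BV} given in \cite[Theorems 3--6]{K}.

\begin{corollary}
Let $M$ be a PC matrix, $\mu=\Pev(M)$ and $\alpha=1-\K(M)$. Then for all $i,j$
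\begin{equation}\label{eq:two}
\alpha\le e_{ij}\le 1/\alpha,
\end{equation}
and both inequalities are strict if $\K(M)>0$. Moreover,
\[
\alpha-1\le\frac{\lambda_{\max}-n}{n-1}\le\frac1\alpha-1,
\]
and for all $i,j,k,l$
\[
m_{ij}>\frac1\alpha\ \Rightarrow\ \mu_i>\mu_j,\qquad\quad
\frac{m_{ij}}{m_{kl}}>\frac1{\alpha^2}\ \Rightarrow\ \frac{\mu_i}{\mu_j}>\frac{\mu_k}{\mu_l}.
\]
\end{corollary}

\begin{proof}
If $\K(M)>0$, Lemma~\ref{lem} with $d=1/\alpha-1$ gives $e_{ij}<1/\alpha$. If $\K(M)=0$, regularity gives $e_{ij}\le1$. The lower bound in (\ref{eq:two}) follows from $e_{ij}=1/e_{ji}$. The bounds on $\lambda_{\max}$ follow from $\lambda_{\max}-n=\sum_{k\ne i}(e_{ik}-1)$. The two implications follow from $\alpha m_{ij}\le\mu_i/\mu_j\le m_{ij}/\alpha$, which restates (\ref{eq:two}).
\end{proof}

It is asked in \cite{K} and \cite{KMRS} whether other procedures behave in the same way. The proof of Lemma~\ref{lem} depends on order and not on linearity, so it gives a positive answer for the following class.

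\begin{theorem}\label{thm:gen}
Let $F:\mathbb{R}_+^n\to\mathbb{R}$ be strictly increasing in each variable. Let $P$ be a procedure such that, for every PC matrix $M$, the function $F$ takes the same value on all rows of the error matrix of $M$ and $P(M)$. Then $P$ is regular and follows the inconsistency with respect to $\K$, with $\kappa$ given by (\ref{eq:kappa}).
\end{theorem}

\begin{proof}
In Sec.~\ref{sec:ev}, equation (\ref{eq:eig}) served only to find a column $k$ with $e_{ik}<e_{jk}$. If there were none, then $F$ would be larger on row $i$ than on row $j$, because $e_{ij}>e_{jj}$. So such a column exists, and the rest of both proofs is unchanged.
\end{proof}

For $\Pev$ the function $F$ is the sum. For the geometric mean procedure \cite{CW}, in which $\mu_i^n=\prod_k m_{ik}$ up to scaling, $F$ is the product, since $\prod_k e_{ik}$ does not depend on $i$. Thus one argument covers the two procedures treated separately in \cite{K} and \cite{KMRS}.

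\section{Summary}

If a judgment $m_{ij}$ exceeds the eigenvector ratio $\mu_i/\mu_j$, then rows $i$ and $j$ of the error matrix cross. The crossing column completes $i,j$ to a triad whose product is larger than the error $e_{ij}$. This observation proves that the eigenvalue based procedure is regular and follows Koczkodaj's inconsistency, with the original value of $\kappa$ and with all the strict inequalities. It proves the same for the procedures described in Theorem~\ref{thm:gen}. Procedures outside that class, and other inconsistency indices, are not treated here.

\end{document}
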